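# LEXICOGRAPHIC SOLUTIONS IN GENERALIZED LINEAR FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We study the lexicographic refinement of a generalized linear fractional program with rational data and positive denominators: the largest ratio is minimized over a polyhedron, then the second largest, and so on. The problem is governed by the rank $\rho$ of the denominators. A real number is an optimal ratio of some problem of rank at most $\rho$ if and only if it lies in a tower of real number fields whose successive degrees satisfy $\sum(d_k-1)\le\rho-1$. A problem of length $N$ can be solved exactly in time $N^{O(\rho)}$, and its solution may need $N^{\Omega(\rho)}$ binary digits. For unrestricted $\rho$, approximating the optimal ratios is PosSLP-hard, even on a cube. If the ratios are bounded below, the characterization and the algorithm extend to the best limit of ratio vectors on an unbounded polyhedron. Approximating this limit is NP-hard.

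*Key words:* Fractional Programming, Lexicographic Min–Max, Duality, Algebraic Degree, Computational Complexity.

## 1. Introduction

Let $K\subset\mathbb R^n$ be a polyhedron and let $r=(r_1,\dots,r_p)$ be a vector of ratios $r_i=f_i/g_i$ of affine functions. For $y\in\mathbb R^p$, let $y^\downarrow$ list the components of $y$ in nonincreasing order. Our subject is the problem

$$\text{(L)}\qquad \operatorname{Lexmin}\{r(x)^\downarrow\mid x\in K\}.$$

If (L) has an optimal solution, the components of its optimal value are called its *levels*. The first level is the value of the generalized linear fractional program

$$\text{(P)}\qquad v(P)=\operatorname{Inf}\Big\{\max_{1\le i\le p}r_i(x)\;\Big|\;x\in K\Big\}.$$

Crouzeix, Ferland and Schaible [10] developed the duality theory of (P) without assuming that $K$ is bounded. Among their motivations are models of equitable allocation. In such a model it is not enough to control the worst ratio, and the lexicographic rule is the customary refinement [14]. The complementary slackness relations of [10] single out ratios that stay at $v(P)$ in every optimal solution. We ask what happens to the others: which numbers can the remaining levels be, and how hard are they to find?

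Solving a lexicographic problem by a sequence of min–max problems is a classical idea; Behringer [4] treats quasiconcave objectives. For affine objectives it gives rational levels and a polynomial algorithm, see Nace and Orlin [15]. Ratios with a common denominator on a polytope reduce to this case by the transformation of Charnes and Cooper [8]. Ratios of the form $a_{ij}x_i/x_j$ occur in the max-balancing problem of Schneider and Schneider [16], and become affine after taking logarithms.

For general ratios even the first level may be irrational. Chandrasekaran and Tamir [7] showed that, for ratio games, it can still be computed exactly in polynomial time. For the later levels, solving the successive problems approximately is not enough: Abernethy, Schapire and Syed [1] show that, over a general compact convex set, arbitrarily small errors can change the answer substantially. Hartman et al. [12] obtain guarantees for a different notion of approximation, which does not require each level to be nearly correct. We know of no earlier work on the degrees or the complexity of the later levels for general linear ratios.

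The decisive parameter turns out to be the *rank* $\rho$, defined as the dimension of the space spanned by $g_1,\dots,g_p$ as functions on $K$. It can be small when $n$ and $p$ are large. For instance, $\rho\le q+1$ if the denominators involve only $q$ of the variables, whatever the numerators and constraints may be.

Section 2 describes the successive programs and their dual solutions. In Section 3 we apply complementary slackness to the algebraic conjugates of these solutions. Together with a converse construction, this determines exactly which numbers are levels for a given rank. The first level has degree at most $\rho$, whereas a later one can have degree $2^{\rho-1}$. Section 4 gives an exact algorithm that is polynomial for each fixed $\rho$; affine objectives have $\rho=1$. In Section 5 we show that its exponent must grow linearly with $\rho$, and that without a bound on $\rho$ even a crude approximation is PosSLP-hard. Section 6 treats limits of ratio vectors on unbounded polyhedra, for ratios that are bounded below. Complementary slackness fails for such limits, and finding the best one is NP-hard. The results of Sections 3 and 4 nevertheless extend to them.

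We write $K=\{x\mid c_j(x)\le0,\ 1\le j\le m\}$ with affine $c_j$; any sign constraints are among these. All data are rational, and after scaling they are integers. The binary length of the problem is $N\ge\max\{2,m,n,p\}$. An affine function $\langle a,x\rangle+\alpha$ is identified with the linear form $\langle a,x\rangle+\alpha z_0$ in $z=(x,z_0)$. We put $f=(f_i)$, $g=(g_i)$ and $[p]=\{1,\dots,p\}$. The product $\langle u,w\rangle=\sum u_iw_i$ is bilinear, also for complex vectors. As in [10], we always assume

(H$_1$) $K\neq\emptyset$, and

(H$_2$) $g_i>0$ on $K$ for all $i$.

## 2. A sequence of fractional programs

We use the duality theorem of [10, Section 2 and Theorem 4.1] in the following form, free variables being handled by splitting. If $v(P)$ is finite, there are $u\ge0$ with $\sum u_i=1$ and $w\ge0$ such that

$$\sum_i u_i\big(f_i-v(P)g_i\big)+\sum_j w_jc_j\quad\text{is a nonnegative constant on }\mathbb R^n. \tag{2.1}$$

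Put $K_0=K$ and $R_0=[p]$. As long as $R_{k-1}\ne\emptyset$, consider

$$(\mathrm P_k)\qquad \lambda_k=\operatorname{Inf}\Big\{\max_{i\in R_{k-1}}r_i(x)\;\Big|\;x\in K_{k-1}\Big\}.$$

If $(\mathrm P_k)$ has no optimal solution, we stop. Otherwise let $K_k$ be its optimal set, and put

$$I_k=\{i\in R_{k-1}\mid r_i=\lambda_k\text{ on }K_k\},\qquad R_k=R_{k-1}\setminus I_k .$$

For $k\ge0$, let

$$F_k=\mathbb Q(\lambda_1,\dots,\lambda_k),\qquad J_k=\{j\mid c_j=0\text{ on }K_k\},\qquad V_k=\operatorname{span}(K_k\times\{1\}).$$

For $k\ge1$, let

$$U_k=\{z\in V_{k-1}\mid c_j(z)=0,\ j\in J_k\}.$$

Thus $V_k\subset U_k\subset V_{k-1}$.

**Lemma 2.1.** *Assume that $(\mathrm P_1),\dots,(\mathrm P_k)$ have optimal solutions. Then*

(i) *$\lambda_1>\dots>\lambda_k$, and*

$$V_k=\{z\mid c_j(z)=0\ (j\in J_k),\ \ f_i(z)=\lambda_lg_i(z)\ (i\in I_l,\ l\le k)\}; \tag{2.2}$$

(ii) *there is a vector $u\in F_k^p$, $u\ge0$, $u\ne0$, supported in $I_k$, such that*

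$$\langle u,f(z)-\lambda_kg(z)\rangle=0\quad\text{for all }z\in U_k; \tag{2.3}$$

(iii) *every point of $K_k$ is strictly better in* (L) *than every point of $K\setminus K_k$.*

**Proof.** (i) Let $2\le l\le k$ and $i\in R_{l-1}$. On $K_{l-1}$ the function $f_i-\lambda_{l-1}g_i$ is nonpositive and not identically zero, so it is negative on the relative interior. Hence $\lambda_l<\lambda_{l-1}$. It follows that $K_k$ is described by

$$c_j\le0\ (j\le m),\qquad f_i\le\lambda_lg_i\ (i\in I_l,\ l\le k),\qquad f_i\le\lambda_kg_i\ (i\in R_k). \tag{2.4}$$

The affine hull of a polyhedron is given by its implicit equalities. This proves (2.2), and the same reason gives (2.2) for $k=0$.

(ii) Apply (2.1) to $(\mathrm P_k)$, using the description (2.4) of $K_{k-1}$ if $k>1$. The multipliers solve a linear system of equations and inequalities over $F_k$, so they can be chosen in $F_k$. On $K_k$ every term of the sum is nonpositive. Therefore the constant is zero, and every function with a positive multiplier vanishes on $K_k$.

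In particular, $u$ is supported in $I_k$. The constraints $f_i\le\lambda_{k-1}g_i$, $i\in R_{k-1}$, are strict on $K_k$ and have multiplier zero. The remaining constraints with positive multipliers vanish on $U_k$. This gives (2.3).

(iii) Let $l\le k$. At all points of $K_{l-1}$, the first $|I_1|+\dots+|I_{l-1}|$ components of $r(x)^\downarrow$ are the same, and the next component is the objective of $(\mathrm P_l)$. Hence the points of $K_l$ are strictly better than those of $K_{l-1}\setminus K_l$. □

By (ii), each $I_k$ is nonempty, so there are at most $p$ stages. If we reach $R_s=\emptyset$, then $K_s$ is the optimal set of (L) and the distinct levels are $\lambda_1,\dots,\lambda_s$. If some $(\mathrm P_k)$ has no optimal solution, the proof of (iii) shows that (L) has none.

**Lemma 2.2.** *If $\lambda_k$ is finite, whether attained or not, it is a root of a minor of the augmented matrix of the system*

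$$x\in K_{k-1},\qquad f_i(x)-\lambda g_i(x)\le0\quad(i\in R_{k-1}), \tag{2.5}$$

*this minor being a nonzero polynomial in $\lambda$. Hence $\lambda_k$ is algebraic over $F_{k-1}$, of degree at most $p$.*

**Proof.** By Farkas' lemma and Cramer's rule, the solvability of a system of linear inequalities depends only on the signs of the minors of its augmented matrix. If the assertion failed, all these signs would be constant near $\lambda_k$. But (2.5) is solvable for $\lambda>\lambda_k$ and unsolvable for $\lambda<\lambda_k$. □

## 3. Algebraic nature of the levels

### 3.1. Conjugate solutions

Put

$$d_k=[F_k:F_{k-1}],\qquad \rho_k=\dim g(V_k).$$

Thus $\rho_k$ is the rank of the denominators on $K_k$, and $\rho=\rho_0\ge\rho_1\ge\dots\ge1$. The next lemma shows that the field can grow only when this rank falls. Its proof adapts the biorthogonality of left and right eigenvectors.

**Lemma 3.1.** *If $(\mathrm P_1),\dots,(\mathrm P_k)$ have optimal solutions, then*

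$$d_k\le|I_k|\qquad\text{and}\qquad d_k-1\le\rho_{k-1}-\rho_k .$$

**Proof.** Choose $x\in K_k$ with coordinates in $F_k$, put $z=(x,1)$, and take $u$ from Lemma 2.1. Let $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_d$, where $d=d_k$, be the embeddings of $F_k$ in $\mathbb C$ that fix $F_{k-1}$. Write $\lambda^a,u^a,z^a$ for the images of $\lambda_k,u,z$ under $\sigma_a$. The numbers $\lambda^a$ are distinct, since $F_k=F_{k-1}(\lambda_k)$.

We replace the subspaces by their complexifications. By (2.2), $U_k$ is defined by equations over $F_{k-1}$. Hence it contains every $z^b$ and has a basis over $F_{k-1}$. Applying $\sigma_a$ to (2.3) on this basis gives

$$\langle u^a,f(z')-\lambda^ag(z')\rangle=0\quad\text{for all }z'\in U_k. \tag{3.1}$$

Moreover, $f_i(z^b)=\lambda^bg_i(z^b)$ for $i\in I_k$. Taking $z'=z^b$ in (3.1), we obtain

$$(\lambda^b-\lambda^a)\,\langle u^a,g(z^b)\rangle=0 .$$

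On the other hand, $\langle u^a,g(z^a)\rangle$ is a conjugate of the positive number $\langle u,g(z)\rangle$, so it is not zero. The matrix $\big(\langle u^a,g(z^b)\rangle\big)_{a,b}$ is therefore diagonal and nonsingular.

Consequently $u^1,\dots,u^d$ are linearly independent, even as linear forms on $g(V_{k-1})$. They are supported in $I_k$, so $d\le|I_k|$.

Finally, every $z'\in V_k$ satisfies $f_i(z')=\lambda^1g_i(z')$ for $i\in I_k$. By (3.1), the forms $u^2,\dots,u^d$ vanish on $g(V_k)$. Thus $g(V_k)$ has codimension at least $d-1$ in $g(V_{k-1})$. □

### 3.2. Problems with prescribed levels

The examples here and in Section 5 have a common form. The set $K$ is a bounded rational box, and the ratios are divided into groups $G_1,\dots,G_q$. To each group we apply an increasing rational affine map, chosen so that on $K$ all ratios of $G_l$ exceed all ratios of $G_{l+1}$. This does not change the denominators.

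The optimal set of (L) is then $S_q$, where $S_0=K$ and $S_l$ is the set of lexicographic solutions for the group $G_l$ alone on $S_{l-1}$. These sets do not depend on the affine maps, so we describe the groups before the maps are applied.

**Lemma 3.2.** *Let $a,t,y$ be affine functions, and let $\eta>0$ satisfy $\eta|t|<1$ on $K$. Let $G_l$ consist of the two ratios*

$$\frac{a+\eta y}{1+\eta t},\qquad\frac{a-\eta y}{1-\eta t}. \tag{3.2}$$

*If $a$ is constant on $S_{l-1}$ and $y=at$ at some point of $S_{l-1}$, then $S_l=\{x\in S_{l-1}\mid y=at\}$.*

**Proof.** The ratios equal $a\pm\eta(y-at)/(1\pm\eta t)$. If $y=at$, both equal $a$. Otherwise one of them exceeds $a$. □

We say that the pair (3.2) *imposes* $y=at$. By a *real tower* we mean a chain $\mathbb Q=E_0\subset E_1\subset\dots\subset E_s\subset\mathbb R$ of finite field extensions. Its *cost* is $\sum_k([E_k:E_{k-1}]-1)$.

**Theorem 3.3.** *A real number is a level of some problem* (L) *of rank at most $\rho$ if and only if it belongs to the last field of a real tower of cost at most $\rho-1$. In that case $K$ can be chosen to be a bounded box.*

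**Proof.** By Lemma 3.1, the tower $F_0\subset\dots\subset F_s$ has cost at most $\rho_0-\rho_s\le\rho-1$. This proves necessity.

Conversely, let a real tower be given. We may assume that all its degrees are at least 2. We add groups one at a time. Each group introduces new variables and forces them to take prescribed values. Some variables will be called *distinguished*, and only these will occur in denominators. Call a number *available* if it is the value of a rational affine function of the variables fixed so far.

The product of an available number and the value of a distinguished variable $t$ can be made available. To do so, introduce an undistinguished variable $y$ whose interval contains the product, and apply Lemma 3.2 with a small rational $\eta$. Hence every rational polynomial in the values of the distinguished variables can be made available.

Suppose that these values generate $E_{k-1}$ as a $\mathbb Q$-algebra. Let $E_k=E_{k-1}(\theta)$, and let

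$$P(X)=X^d+e_1X^{d-1}+\dots+e_d$$

be the minimal polynomial of $\theta$ over $E_{k-1}$. Make its coefficients available, and use the same letters $e_j$ for affine functions that take these values. Introduce distinguished variables $x_1,\dots,x_{d-1}$, put $x_0=1$ and $x_d=0$, and define

$$\varphi=(x_j-e_j)_{j=1}^d,\qquad \psi=(x_{j-1})_{j=1}^d,\qquad u=(\theta^{d-j})_{j=1}^d .$$

Keep the earlier variables at their prescribed values. The system $\varphi=\theta\psi$ is Horner's scheme for $P(\theta)=0$, so it has a unique solution $x^*$. Put $\psi^*=\psi(x^*)$. Then

$$\langle u,\varphi-\theta\psi\rangle=-P(\theta)=0\ \text{ for all }x_1,\dots,x_{d-1},\qquad \langle u,\psi^*\rangle=P'(\theta)\ne0. \tag{3.3}$$

The first sum telescopes. The second identity holds because $\psi^*$ lists the coefficients of $P(X)/(X-\theta)$. Changing the sign of $u$ if necessary, assume $\langle u,\psi^*\rangle>0$.

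Let $\mathbf 1=(1,\dots,1)$. Choose an invertible real matrix $T$ that maps $\psi^*$ to $\mathbf 1$ and $u^\perp$ onto $\mathbf 1^\perp$. Then $T^{\mathsf T}\mathbf 1$ is a positive multiple of $u$, so

$$T\psi^*>0,\qquad u':=(T^{\mathsf T})^{-1}u>0 .$$

These conditions are open, and we replace $T$ by a nearby rational matrix that satisfies them. Restrict the new variables to a rational box around $x^*$ on which $T\psi>0$. Add the group

$$(T\varphi)_i/(T\psi)_i,\qquad i=1,\dots,d. \tag{3.4}$$

By (3.3), $\langle u',T\varphi-\theta T\psi\rangle=0$. Thus all ratios (3.4) can be at most $\theta$ only if $\varphi=\theta\psi$, that is, only at $x^*$. There they all equal $\theta$. The group therefore forces $x=x^*$. Since all $x_j^*$ lie in $E_k$ and $x_1^*=\theta+e_1$, the distinguished values now generate $E_k$.

After the last step, make the desired number available. Add the affine function that represents it as a final group, to which the identity map is applied. The number is then a level. The number of distinguished variables is the cost of the tower, so the rank is at most $\rho$. □

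For example, rank at most 2 gives exactly the real numbers of degree at most 2. Rank at most 3 gives the real cubic irrationals and the numbers that lie in a tower of two real quadratic extensions.

**Corollary 3.4.** *For problems* (L) *with at most $p$ ratios and rank at most $\rho$, the largest possible degree of the field generated by the levels is*

$$D(p,\rho)=\max\Big\{\prod d_k\;\Big|\;d_k\in\mathbb Z,\ d_k\ge1,\ \sum d_k\le p,\ \sum(d_k-1)\le\rho-1\Big\}.$$

*This degree is attained by a single level of a problem on a bounded box.*

**Proof.** The upper bound follows from Lemma 3.1, since the sets $I_k$ are disjoint.

For the lower bound we may assume $D(p,\rho)>1$. Take a maximizing sequence $d_1,\dots,d_s$ with all $d_k\ge2$. Put $\theta_0=2$ and $\theta_k=\theta_{k-1}^{1/d_k}$. By Eisenstein's criterion, $\theta_k$ has degree $d_1\cdots d_k$.

Use the groups (3.4) for the polynomials $X^{d_k}-\theta_{k-1}$. Here $x_1^*=\theta_k$, so the coefficients of the next polynomial are already available and no pairs (3.2) are needed. There are $\sum d_k$ ratios, the rank is at most $1+\sum(d_k-1)$, and the last level can be taken to be $\theta_s$. □

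Since $d\le2^{d-1}$ and $d\le3^{d/3}$ for positive integers $d$, we have

$$D(p,\rho)\le\min\{2^{\rho-1},3^{p/3}\}.$$

The first bound is attained when $p\ge2\rho-2$. The second is attained when $3$ divides $p$ and $\rho\ge2p/3+1$.

## 4. $\rho$ fixed

To obtain an algorithm we must also bound the size of the levels. Lemma 2.2 allows the size to be multiplied by a polynomial factor at each of $p$ stages. We show that all consecutive stages with the same rank together contribute only one such factor.

For a finite family $\xi$ of algebraic numbers, let $h(\xi)$ be the absolute logarithmic height of the projective point $(1:\xi)$. We use the following standard facts, see [6, Chapter 1].

(a) $\max\{h(\xi),h(\xi')\}\le h(\xi,\xi')\le h(\xi)+h(\xi')$.

(b) Let $\xi'_i=P_i(\xi)/P_0(\xi)$, where $P_0,P_1,\dots$ are integer polynomials of degree at most $D$, each with coefficients of absolute sum at most $M$. Then $h(\xi')\le Dh(\xi)+\log M$.

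(c) A root of a nonzero polynomial with coefficients $\xi$ has height at most $h(\xi)+\log2$.

(d) A number of degree at most $\Delta$ and height at most $H$ has absolute value at most $e^{\Delta H}$. The coefficients of its minimal polynomial over $\mathbb Z$ have absolute value at most $(2e^H)^\Delta$.

Put $H_k=1+h(\lambda_1,\dots,\lambda_k)$ and $H_0=1$.

**Lemma 4.1.** *There is an absolute constant $c$ such that*

(i) *$H_k\le N^cH_{k-1}$ whenever $\lambda_k$ is finite;*

(ii) *$H_l\le N^cH_k$ whenever $0\le k<l$, the programs $(\mathrm P_1),\dots,(\mathrm P_l)$ have optimal solutions, and $\rho_l=\rho_k$.*

*Consequently $H_k\le N^{2c\rho}$ whenever $\lambda_k$ is finite.*

**Proof.** (i) The coefficients of the minor in Lemma 2.2 are integer polynomials in $\lambda_1,\dots,\lambda_{k-1}$. They satisfy (b) with $P_0=1$ and $D,\log M\le N^{O(1)}$. Now apply (c) and (a).

(ii) Choose a point $\bar x$ in a minimal face of $K_k$ by Cramer's rule, and put $w=g(\bar x)>0$. By (a) and (b),

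$$h(\lambda_1,\dots,\lambda_k,w)\le N^{O(1)}H_k. \tag{4.1}$$

Consider the following system, which is linear in the unknowns $z,\mu_{k+1},\dots,\mu_l$:

$$\begin{aligned}
&g(z)=w,\qquad c_j(z)=0\quad(j\in J_l),\\
&f_i(z)=\lambda_tw_i\quad(i\in I_t,\ t\le k),\\
&f_i(z)=\mu_tw_i\quad(i\in I_t,\ k<t\le l).
\end{aligned} \tag{4.2}$$

Since $V_l\subset V_k$ and $\rho_l=\rho_k$, we have $w\in g(V_k)=g(V_l)$. By (2.2), the system has a solution with $\mu_t=\lambda_t$ for all $t$.

Every solution has these values of $\mu_t$. Indeed, suppose that this is known for the indices below $t$. Since $J_{t-1}\subset J_t\subset J_l$, equation (2.2) gives $z\in U_t$. With the vector $u$ of stage $t$, equation (2.3) becomes

$$(\mu_t-\lambda_t)\langle u,w\rangle=0 .$$

As $\langle u,w\rangle>0$, it follows that $\mu_t=\lambda_t$.

Thus Cramer's rule for a basic solution of (4.2) expresses $\lambda_{k+1},\dots,\lambda_l$ as quotients of determinants with a common denominator. These determinants have order $O(N)$. Their entries are, up to sign, integer data, numbers $w_i$, or products $\lambda_tw_i$ with $t\le k$. Now (4.1), (a) and (b) prove (ii).

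The sequence $\rho_0,\rho_1,\dots$ has at most $\rho-1$ strict decreases and at most $\rho$ constant stretches. Apply (i) to the former and (ii) to the latter. One more application of (i) covers a final stage whose value is finite but not attained. □

A real algebraic number will be represented by its minimal polynomial and an isolating rational interval, both written in binary. We need two known algorithms.

- A linear program with real algebraic coefficients can be solved exactly in time polynomial in its encoding length and the degree of a field containing the coefficients (Beling [5]).
- Given bounds on the degree of an algebraic number and on the bit length of its minimal polynomial, that polynomial can be recovered from an approximation to the number. The required number of digits and the running time are polynomial in these bounds (Kannan, Lenstra and Lovász [13]).

**Theorem 4.2.** *There is a deterministic algorithm which, in time $N^{O(\rho)}$, decides whether* (L) *has an optimal solution and, if so, computes all levels and an optimal solution exactly.*

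**Proof.** The rank $\rho$ is found by linear programming and linear algebra. Put $H=N^{2c\rho}$ and $\Delta=N2^{\rho-1}$. By Lemmas 2.2, 3.1 and 4.1, whenever $\lambda_k$ is finite we have $[F_k:\mathbb Q]\le\Delta$ and $h(\lambda_k)\le H$. Choose an integer $M>e^{\Delta H}$ with $N^{O(\rho)}$ digits.

Suppose that the first $k-1$ stages have been computed. If (2.5) is solvable for $\lambda=-M$, then $\lambda_k=-\infty$ by (d), and (L) has no optimal solution. Otherwise $\lambda_k\in[-M,M]$. Bisection with $N^{O(\rho)}$ tests of (2.5) gives enough digits to recover its minimal polynomial and to isolate it.

One further test, with $\lambda=\lambda_k$, decides whether $(\mathrm P_k)$ has an optimal solution. If it has, we find $I_k$ by minimizing each $f_i-\lambda_kg_i$, $i\in R_{k-1}$, over (2.4). When $R_k=\emptyset$, we return a point of $K_k$.

There are at most $p$ stages. Each linear program has length $N^{O(\rho)}$ and coefficients in a field of degree at most $\Delta$. □

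## 5. $\rho$ arbitrary

The exponent in Theorem 4.2 has the right order, because the answer itself can be that long.

**Theorem 5.1.** *For all integers $\rho,q\ge1$ there is a problem* (L) *on a cube, with rank at most $\rho$, with $p=2\rho q+1$ ratios and with integer coefficients of absolute value $O(p)$, whose smallest level is $2^{-(q+1)^\rho}$.*

**Proof.** All variables range over $[-1,1]$. Let $t_1$ be the constant $1/2$. For $l=1,\dots,\rho$, put $y_{l,0}=t_l$ and use Lemma 3.2, with $\eta=1/2$ and $t=t_l$, to impose

$$y_{l,j}=y_{l,j-1}\,t_l,\qquad j=1,\dots,q.$$

Put $t_{l+1}=y_{l,q}$, so that $t_{l+1}=t_l^{q+1}$ in the optimal solution. The last group is the single function $t_{\rho+1}$.

The denominators lie in the span of $1,t_2,\dots,t_\rho$. All ratios lie in $[-3,3]$, so the groups can be separated by adding to each one seven times the number of later groups. □

This level has at least $(p/2\rho)^\rho$ binary digits, while $N\le p^{O(1)}$. For each fixed $\rho$ and large $p$, the output therefore has length $N^{\Omega(\rho)}$.

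Long output is not the only difficulty. The problem PosSLP [3] is the following: given a sequence $b_0=1$, $b_k=b_i\circ b_j$ with $i,j<k$ and $\circ\in\{+,-,\times\}$, decide whether its last term is positive. Comparing a sum of square roots with an integer reduces to PosSLP [3]. We simulate such a sequence with bounded numbers and then magnify the sign of the result. This scheme is familiar from the work of Etessami and Yannakakis [11] on equilibria.

**Theorem 5.2.** *Fix a rational $\eta\in(0,1/2]$. Consider problems* (L) *on $K=[-1,1]^n$ in which all denominators take values in $[1-\eta,1+\eta]$ and all ratios take values in $[0,1]$. It is PosSLP-hard to distinguish those with smallest level $0$ from those with smallest level $1-\eta$.*

**Proof.** Let $b_0,\dots,b_q$ be an instance of PosSLP. Put $\kappa_0=1$ and $\kappa_k=\kappa_{k-1}^2/2$. Let $y_{0,0}$ be the constant 1. For $k=1,\dots,q$, introduce variables $y_{k,0},\dots,y_{k,k}$. If $b_k=b_i\circ b_j$, impose

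$$y_{k,l}=y_{k-1,0}\cdot\tfrac12y_{k-1,l}\quad(l<k),$$

$$y_{k,k}=\begin{cases}y_{k-1,i}\cdot\frac12y_{k-1,j}&\text{if }b_k=b_ib_j,\\[2pt] y_{k-1,0}\cdot\frac12(y_{k-1,i}\pm y_{k-1,j})&\text{if }b_k=b_i\pm b_j.\end{cases}$$

Both factors of each product lie in $[-1,1]$, and both have already been fixed. Hence Lemma 3.2 applies, and induction gives $y_{k,l}=\kappa_kb_l$. In particular, $y_{q,q}$ has the sign of $b_q$.

With two more variables $\xi,\zeta$, impose

$$\frac{\zeta-1}{2}=y_{q,q}\cdot\frac{1-\xi}{2}. \tag{5.1}$$

Lemma 3.2 applies again, since $y_{q,q}$ is fixed and $\xi=\zeta=1$ is a solution. The left side of (5.1) ranges over $[-1,0]$. If $b_q>0$, the equation forces $\xi=1$. If $b_q\le0$, it allows every $\xi\in[-1,1]$.

The last group is the function $(1-\eta)(1+\xi)/2$. Its optimal value is $1-\eta$ if $b_q>0$, and $0$ otherwise. The other $O(q^2)$ groups take values in $[-3,3]$. We map them, in decreasing order, into disjoint subintervals of $(1-\eta,1]$. The construction takes polynomial time. □

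For ratios in $[0,1]$, the constant $1/2$ approximates every level with error at most $1/2$. By Theorem 5.2, no polynomial algorithm guarantees a smaller constant error unless PosSLP is in P.

## 6. Limits on unbounded polyhedra

On an unbounded polyhedron, (P) may have no optimal solution although its dual has one [10]. It is then natural to look for the best limit of ratio vectors:

$$(\bar{\mathrm L})\qquad \operatorname{Lexmin}\{y^\downarrow\mid y\in\operatorname{cl}r(K)\}.$$

In this section we assume that *all ratios are bounded below on $K$*. For $\bar x\in K$, the set of $y\in\operatorname{cl}r(K)$ with $\max y_i\le\max r_i(\bar x)$ is then compact. Hence $(\bar{\mathrm L})$ has an optimal solution, whose components we again call levels. If $K$ is bounded, $(\bar{\mathrm L})$ is the same problem as (L).

The procedure of Section 2 does not apply to $(\bar{\mathrm L})$. Consider

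$$r_1=x/t_1,\qquad r_2=-x/t_2,\qquad |x|\le1,\quad t_1,t_2\ge1 .$$

Here $v(P)=0$, and $u=(1/2,1/2)$ is dual optimal. Accordingly both ratios vanish in every optimal solution of (P). Yet $(0,-1)$ and $(-1,0)$ are limits of ratio vectors. Either ratio can be lowered in the limit, but not both, and a choice must be made.

### 6.1. Reduction to attained problems

The possible choices are described by the orders of growth of the denominators. Weighting finitely many solutions by successive powers of $\varepsilon$, as we do below, is a known device; compare the limit strategies of [2].

Let

$$\hat K=\{z\mid z_0\ge0,\ c_j(z)\le0,\ 1\le j\le m\}.$$

This is the closed cone generated by $K\times\{1\}$. Thus $\hat K\subset V_0$, and $g\ge0$ on $\hat K$.

For an ordered partition $\mathcal T=(T_1,\dots,T_q)$ of $[p]$ into nonempty sets, put $Q_l=T_{l+1}\cup\dots\cup T_q$ and

$$K^l=\{z\in\hat K\mid g_i(z)\ge1\ (i\in T_l),\quad g_i(z)=0,\ f_i(z)\le0\ (i\in Q_l)\}.$$

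Call $\mathcal T$ *admissible* if $K^1,\dots,K^q$ are nonempty. In that case let $(\mathrm L_{\mathcal T})$ be the problem of type (L) on $K^1\times\dots\times K^q$ whose ratios are $f_i(z^l)/g_i(z^l)$ for $i\in T_l$.

**Lemma 6.1.** (i) *For each $y\in\operatorname{cl}r(K)$, some $(\mathrm L_{\mathcal T})$ has a feasible point with ratio vector $y'\le y$.*

(ii) *For each ratio vector $y'$ of some $(\mathrm L_{\mathcal T})$, there is a $y\in\operatorname{cl}r(K)$ with $y\le y'$.*

(iii) *There are at most $(2p)^\rho$ admissible partitions, and they can be listed in time $N^{O(\rho)}$. Each $(\mathrm L_{\mathcal T})$ has rank at most $\rho$.*

**Proof.** (i) Let $r(x^\nu)\to y$. For a nonempty set $Q\subset[p]$, consider the linear program

$$\operatorname{Inf}\Big\{t\ge0\;\Big|\;z\in\hat K,\ \sum_{i\in Q}g_i(z)=1,\ f_i(z)-y_ig_i(z)\le t\ (i\in Q)\Big\}.$$

The points $(x^\nu,1)/\sum_{i\in Q}g_i(x^\nu)$ show that its value is 0. Let $z$ be an optimal solution, and put $T=\{i\in Q\mid g_i(z)>0\}$. This set is nonempty. For $i\in T$ we have $f_i(z)/g_i(z)\le y_i$. For $i\in Q\setminus T$ we have $g_i(z)=0$ and $f_i(z)\le0$. Scale $z$ so that $g_i(z)\ge1$ on $T$.

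Starting with $Q=[p]$ and repeating with $Q\setminus T$ produces the partition and the feasible point.

(ii) Let $(z^1,\dots,z^q)$ have ratio vector $y'$, and fix $\bar x\in K$. For $\varepsilon>0$, the point

$$z(\varepsilon)=\varepsilon z^1+\dots+\varepsilon^qz^q+\varepsilon^{q+1}(\bar x,1)$$

is a positive multiple of $(x(\varepsilon),1)$ for some $x(\varepsilon)\in K$. For $i\in T_l$,

$$g_i(z(\varepsilon))=\varepsilon^lg_i(z^l)+O(\varepsilon^{l+1}),\qquad f_i(z(\varepsilon))\le\varepsilon^lf_i(z^l)+O(\varepsilon^{l+1}).$$

Hence $\limsup_{\varepsilon\to0}r_i(x(\varepsilon))\le y'_i$. Since the ratios are bounded below, $r(x(\varepsilon))$ has a limit point $y$, and $y\le y'$.

(iii) Let $W_l$ be the span of the forms $g_i$, $i\in Q_l$, restricted to $V_0$. For any feasible point of $(\mathrm L_{\mathcal T})$,

$$Q_l=\{i\mid g_i(z^1)=\dots=g_i(z^l)=0\}.$$

Therefore $Q_l=\{i\mid g_i|_{V_0}\in W_l\}$. The partition is thus determined by the strictly increasing chain

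$$0=W_q\subset W_{q-1}\subset\dots\subset W_0,\qquad \dim W_0=\rho.$$

This chain is determined by a basis $g_{i_1},\dots,g_{i_\rho}$ adapted to it and by the set of its dimensions. There are at most $p^\rho2^\rho$ candidates, and admissibility is tested by linear programming.

The forms in $W_l$ vanish on $K^l$. Hence the denominators indexed by $T_l$ have rank at most $\dim W_{l-1}-\dim W_l$ on $K^l$. Summing over $l$ gives $\rho$. □

**Theorem 6.2.** *Assume that the ratios are bounded below on $K$. The optimal value of $(\bar{\mathrm L})$ is the lexicographically least optimal value among those $(\mathrm L_{\mathcal T})$ that have an optimal solution. Consequently Theorem 3.3 and Corollary 3.4 hold for the levels of $(\bar{\mathrm L})$, and these levels can be computed exactly in time $N^{O(\rho)}$.*

**Proof.** If $y\le y'$, then $y^\downarrow\le y'^\downarrow$ componentwise. Let $y^*$ be optimal in $(\bar{\mathrm L})$. By Lemma 6.1(ii), no feasible point of any $(\mathrm L_{\mathcal T})$ is better than $y^*$. By Lemma 6.1(i), some such point is at least as good as $y^*$, and it is therefore optimal in its own problem. This proves the first assertion.

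Each $(\mathrm L_{\mathcal T})$ has $p$ ratios, rank at most $\rho$ and length $N^{O(1)}$. Hence the restrictions on the levels in Section 3 apply to $(\bar{\mathrm L})$. The converse constructions apply because they use bounded boxes. Finally, run the algorithm of Theorem 4.2 for every admissible partition. □

### 6.2. Difficulty of the choice

The next theorem shows that, under the exponential time hypothesis (ETH), the exponent in Theorem 6.2 has the right order even if only a rough approximation is required. We use the fact that finding a clique of size $k$ in a graph with $\nu$ vertices is NP-hard and, under ETH, cannot be done in time $\phi(k)\nu^{o(k)}$ for any computable $\phi$ [9].

**Theorem 6.3.** *Consider problems $(\bar{\mathrm L})$ whose ratios take values in $[-1,1]$. It is NP-hard to distinguish whether a specified component of the optimal value equals $-1$ or is nonnegative. Under ETH, this cannot be done in time $\phi(\rho)N^{o(\rho)}$ for any computable $\phi$.*

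**Proof.** Let a graph have vertices $1,\dots,\nu$, where $\nu\ge3$, and let $k\le\nu$. For each $l=1,\dots,k$, take as variables a vector $x^l\in\mathbb R^\nu$ and the three coefficients of a polynomial $\pi_l$ of degree at most 2. The constraints are

$$x^l\ge0,\qquad\sum_ax^l_a=1,\qquad \pi_l(a)\ge1\quad(a=1,\dots,\nu),$$

together with $x^l_a+x^{l'}_b\le1$ whenever $l\ne l'$ and $a,b$ are equal or nonadjacent. They are satisfied by $x^l_a=1/\nu$ and $\pi_l=1$. The $p=k\nu$ ratios are

$$r_{l,a}=\frac{1-2x^l_a}{\pi_l(a)}.$$

They lie in $[-1,1]$, and the rank is $3k$.

A ratio is negative exactly when $x^l_a>1/2$. For each $l$ this happens for at most one $a$, and the vertices obtained for different $l$ are distinct and adjacent. Thus a vector in $r(K)$ has at most $k$ negative components, and it can have $k$ only if there is a clique of size $k$. The same holds in $\operatorname{cl}r(K)$, since negativity is an open condition. If there is no such clique, component $p-k+1$ of the optimal value is therefore nonnegative.

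Suppose that $a_1,\dots,a_k$ form a clique. Let $x^l$ be the unit vector with index $a_l$, and put

$$\pi_l(a)=1+\tau(a-a_l)^2 .$$

As $\tau\to\infty$, the ratios $r_{l,a_l}$ stay at $-1$ and all the others tend to 0. By the preceding paragraph, no vector in $\operatorname{cl}r(K)$ is better than this limit. Hence component $p-k+1$ of the optimal value equals $-1$.

Since $N\le\nu^{O(1)}$ and $\rho=3k$, both assertions follow. □

The unboundedness of $K$ is essential in this proof. For bounded $K$ we have not determined whether the levels can be approximated in time $\phi(\rho)N^{O(1)}$; Theorem 5.1 excludes such a bound only for exact output.
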